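# Global Error Bounds for Distributed Rating Prediction on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Isaacman, Ioannidis, Chaintreau and Martonosi showed that producers and consumers of content can decrease a weighted error of their predicted rating distributions while communicating only when content is delivered. Their result does not bound the error that is eventually reached. We prove such a bound for arbitrary delivery rates, keeping their probability profiles, their predictor and their communication pattern.

We precede their algorithm with a distributed start-up phase. It assumes i.i.d. timeslots, known bounds on user loads, a common clock and a public random codebook. With profiles of dimension $d$, the expected error per delivery is within $O(r/\log d)$ of the *global* optimum of dimension $r$, whatever the size of the network. If ratings follow a model with $r$ categories and all rating probabilities are at least $\alpha$, the expected error per delivery is $O(d^{-\alpha^2/(128r)})$. Under the Unique Games Conjecture, for $r\ge6$ and $d\ge e^r$, polynomial-time algorithms cannot improve the first bound by more than a factor $O(\log\log d)$, even if they are centralized. Without the start-up phase, the limiting gradient dynamics can stay a constant above the optimum for every $d\ge4$.

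## 1. INTRODUCTION

Users who rate blog entries or other streams of content may wish to receive predictions without handing their ratings to a central service. Isaacman *et al.* [14] proposed a system in which a rating is disclosed only to the producer of the rated item. Each producer keeps a probability distribution over $d$ categories, and each consumer keeps a rating distribution for every category. These profiles are trained by projected stochastic gradient descent.

The main result of [14] is that the profiles track an ordinary differential equation (ODE) along which a weighted error $E$ never increases. Convergence to a minimum value is proved only from a neighborhood of a minimum in which $E$ is convex. This leaves open how small an error such a system can guarantee. Standard matrix completion theory does not settle the matter. Deliveries follow social ties rather than uniform sampling, and profiles must consist of probability distributions.

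We make the following contributions.

- We give a distributed start-up phase whose feasible profiles of dimension $d$ have expected error per delivery within $O(r/\log d)$ of the best profiles of dimension $r$. Under the latent category model with rating probabilities bounded away from zero, the error decays as a power of $d$ (Theorem 1). Timeslots are i.i.d., and users need load bounds, a clock and a public codebook.
- The number of reals stored or sent by a user does not depend on the network size. The duration is polynomial in $d$, in the slack of the load bounds and in the logarithm of their total.
- When the algorithm of [14] is started from these profiles, its limiting error obeys the same bounds, up to a term controlled by the learning rates (Theorem 2).
- We show that such bounds fail for the ODE of [14] from an open set of initial profiles (Theorem 3). Under the Unique Games Conjecture, the rate $r/\log d$ is optimal in polynomial time up to a factor $O(\log\log d)$, for $r\ge6$ and $d\ge e^r$ (Theorem 4).

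Section 2 reviews earlier work and Section 3 gives the model. Section 4 contains the algorithm and the results, and Section 5 concludes. The proofs are in the Appendix.

## 2. RELATED WORK

The general theory of stochastic gradient methods has advanced considerably since [14]. It now provides rates of convergence to stationarity [8]. Convergence of the iterates is known for related proximal [23] and subgradient [7, 19] methods. These results concern critical points, and Theorem 3 shows that critical points of $E$ can be poor.

Global guarantees for factorized gradient methods typically assume uniform sampling and incoherence [5, 16], or a fully observed matrix [25]. For arbitrary observation patterns, Hazan *et al.* [13] and Bhaskara *et al.* [3] compete with the best matrix of low complexity. Their algorithms are centralized and do not produce probability profiles. In a centralized setting, a bound of order $r/\log d$ can be obtained by the weak regularity method [10, 1]. Our contribution to that bound is to attain it under the restrictions of [14] and to prove it nearly optimal. Earlier hardness results for matrix completion [12] concern unconstrained factors.

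We use several known ideas. The outer loop is the Frank–Wolfe method [15], applied to the sparsemax loss [20]. The inner loop adapts semidefinite programming solvers based on matrix exponentials [2], in particular the sign updates of [4]. We remove their global normalization and drive them by sampled ratings. The conversion to profiles is a likelihood encoder [24]. Theorem 2 is a routine application of the Moreau envelope argument of [8].

The reduction in Theorem 4 follows the long code framework [18, 9, 21], and it shifts Gaussian correlations as in [11]. It was suggested by the exponential cost of imperfectly shared randomness in communication [6].

## 3. SYSTEM MODEL

### 3.1 Content Sharing and Ratings

Let $\mathcal N$ be the set of producers, $\mathcal M$ the set of consumers and $\mathcal O$ the finite set of ratings. A person with both roles counts as two users. Let $\Delta\subset\mathbb R^{\mathcal O}$ be the probability simplex, and $\Pi$ the Euclidean projection onto it.

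The variable $a_{ij}(k)\in\{0,1\}$ indicates that $i$ delivers an item to $j$ in timeslot $k$. In that case $y_{ij}(k)\in\Delta$ is the indicator vector of the rating given. We use Assumptions 1 and 2 of [14] in the joint form in which they enter the proofs there.

**ASSUMPTION 1.** *The deliveries and ratings of different timeslots are i.i.d., with $\mathbb E[a_{ij}]=\lambda_{ij}$ and $\mathbb E[a_{ij}y_{ij}]=\lambda_{ij}\tilde\pi_{ij}$, where $\tilde\pi_{ij}\in\Delta$.*

The rates $\lambda_{ij}$, the distributions $\tilde\pi_{ij}$ and the correlations within a timeslot are arbitrary. We write $\Lambda=\sum_{i,j}\lambda_{ij}>0$.

### 3.2 User Loads

Write $u'\sim u$ if a delivery links $u$ and $u'$ in a given timeslot, and let $\deg u$ be the number of such $u'$.

**ASSUMPTION 2.** *Each user $u$ knows a number $w_u\ge1$, and these numbers satisfy*
$$\mathbb E[\deg u]\le w_u,\qquad \mathbb E\Big[\sum_{u'\sim u}\frac{\deg u'}{w_{u'}}\Big]\le w_u. \tag{1}$$
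*With $W=\sum_uw_u$, all users know integers $L\ge\log W+|\mathcal O|$ and $\kappa\ge W/\Lambda$.*

This assumption excludes no network, because (1) always holds with $w_u=n:=|\mathcal N|+|\mathcal M|$. Tighter values shorten the start-up phase. If deliveries within a timeslot are independent, $w_u=1+\mathbb E[\deg u]$ satisfies (1). If in addition $\Lambda\ge n$, one may take $\kappa=3$ and $L=O(\log n+|\mathcal O|)$.

## 4. DISTRIBUTED RATING PREDICTION

### 4.1 Problem Formulation

*Profiles of dimension $d$* consist of a probability vector $p_i\in\mathbb R^d$ for every producer, and vectors $q_{j1},\dots,q_{jd}\in\Delta$ for every consumer. As in [14], their predictions and their error are
$$\pi_{ij}=\sum_{f=1}^dp_{if}\,q_{jf},\qquad E(\pi)=\|\tilde\pi-\pi\|_\lambda^2,$$
where $\langle X,X'\rangle_\lambda=\sum_{i,j}\lambda_{ij}\langle X_{ij},X'_{ij}\rangle$. Let $E^*_r$ be the global minimum of $E$ over profiles of dimension $r$. The latent model of [14, §3.4] with $r$ categories gives $E_r^*=0$.

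### 4.2 A Distributed Start-Up Algorithm

The algorithm takes integers $r\ge1$ and $d\ge2$. Users share a clock and a *codebook* of independent standard Gaussian vectors $g_1,\dots,g_d\in\mathbb R^d$, drawn independently of everything else. For a sufficiently large absolute integer $c_0$, set
$$\delta=\frac1{c_0\kappa^2d^2},\quad \beta=\frac L\delta,\quad m=\frac1{\delta^4},\quad T=\beta m,\quad K=\beta^2m,\quad \eta=\frac\beta{2K}.$$
Let $\nu=\mathbb E|N(0,1)|$ and $\rho=\sqrt r/\nu$, so that $\rho^2\le2r$.

Producer $i$ builds a vector $\phi_i$, and consumer $j$ builds a matrix $\psi_j$ with $|\mathcal O|$ rows. Both are initially empty. They define the *score* $S_{ij}=\psi_j\phi_i\in\mathbb R^{\mathcal O}$, initially zero, and the *residual*
$$e_{ij}(k)=a_{ij}(k)\big(y_{ij}(k)-\Pi(S_{ij})\big).$$

**Runs.** Each user holds a *price* $\mu_u$ and a variable $x_u$. The latter is a scalar for a producer and lies in $\mathbb R^{\mathcal O}$ for a consumer. A run initializes $x_u$ with fresh independent $N(0,1/w_u)$ coordinates. It then performs the following simultaneous updates for $K$ timeslots:
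$$x_i\leftarrow(1-\eta\mu_i)x_i+\frac\eta{w_i}\sum_j\langle e_{ij},x_j\rangle,\qquad x_j\leftarrow(1-\eta\mu_j)x_j+\frac\eta{w_j}\sum_ie_{ij}x_i. \tag{2}$$

**Probes.** A probe sets $\mu_u=2$ and $\xi_u=0$, and repeats the following round $T$ times.

1. Perform $m$ runs. Let $\hat v_u$ be the average of the final values of $\|x_u\|^2$.
2. Perform one more run, and add its final $x_u/\sqrt T$ to $\xi_u$.
3. Raise $\mu_u$ by $\delta^2/\beta$ if $\hat v_u>1$, and lower it by that amount otherwise. Clip it to $[-1,1/\delta]$.

**Stages.** For $l=1,\dots,d$, perform a probe with the current scores. With $\theta_l=2/(l+1)$ and $s_i=\operatorname{sign}\xi_i\in\{\pm1\}$, append a coordinate to $\phi_i$ and a column to $\psi_j$:
$$\phi_i\leftarrow\big(\sqrt{1-\theta_l}\,\phi_i,\ \sqrt{\theta_l}\,s_i\big),\qquad \psi_j\leftarrow\big(\sqrt{1-\theta_l}\,\psi_j,\ \sqrt{\theta_l}\,\rho\,\xi_j\big). \tag{3}$$

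**Encoding.** With $b=\sqrt{(\log d)/2}$, the output profiles are
$$p_{if}=\frac{\exp(b\langle\phi_i,g_f\rangle)}{\sum_{f'}\exp(b\langle\phi_i,g_{f'}\rangle)},\qquad q_{jf}=\Pi(\psi_jg_f/b). \tag{4}$$

Messages are exchanged only at deliveries. The producer sends $(\phi_i,x_i)$, and the consumer replies with the rating and $(\psi_j,x_j)$. Apart from the codebook, each user stores $O(d|\mathcal O|)$ reals.

### 4.3 Convergence Properties

Throughout, $C$ and $c$ are positive absolute constants whose values may change between occurrences.

*Global error bounds.* Our main result is the following.

**THEOREM 1.** *Under Assumptions 1 and 2, the start-up algorithm takes $O(L^3\kappa^{30}d^{31})$ timeslots. It returns profiles of dimension $d$ whose predictions $\pi$ satisfy*
$$\mathbb E[E(\pi)]\le E_r^*+\frac{Cr}{\log d}\,\Lambda. \tag{5}$$
*Moreover, let $\pi^*$ be the predictions of any profiles of dimension $r$ such that all entries of $\pi^*_{ij}$ are at least $\alpha>0$ whenever $\lambda_{ij}>0$. Then*
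$$\mathbb E[E(\pi)]\le C\,E(\pi^*)+C\,d^{-\alpha^2/(128r)}\,\Lambda. \tag{6}$$

The algorithm does not need to know $\alpha$. Under the latent model with rating probabilities at least $\alpha$, we can take $\pi^*=\tilde\pi$, and the first term of (6) vanishes. For fixed $d$ and $\mathcal O$, the example of Section 3.2 needs $O(\log^3n)$ timeslots. We have not optimized the exponents, which are far from practical.

The users can now switch to the algorithm of [14, Figure 1], unchanged.

**THEOREM 2.** *Under Assumptions 1 and 2, start that algorithm from the profiles (4). Use learning rates $\gamma_k\in[0,1]$ with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Its error converges almost surely to a limit $E_\infty$, and*
$$\mathbb E[E_\infty]\le\mathbb E[E(\pi)]+C'\sum_k\gamma_k^2,$$
*where $C'$ depends only on $n$, $d$ and $|\mathcal O|$.*

Scaling down the learning rates makes the last term arbitrarily small. Thus (5) and (6) also bound the limiting error, with no convexity hypothesis.

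*Limits on further improvement.* Increasing $d$ does not by itself remove poor local minima.

**THEOREM 3.** *There is an instance with binary ratings, 14 users and $E_2^*=0$ that has the following property. For every $d\ge4$, the projected gradient ODE of [14] satisfies $E\ge2\Lambda/9$ at all times, from a nonempty relatively open set of initial profiles.*

The bound (5) needs $d$ exponential in $r/\varepsilon$ to give an excess error of $\varepsilon\Lambda$. This is nearly unavoidable.

**THEOREM 4.** *Assume the Unique Games Conjecture. Fix $r\ge6$ and $d$ with $z=(\log d)/r\ge1$. Given $\lambda$ and $\tilde\pi$ with binary ratings, it is NP-hard to find profiles of dimension $d$ with*
$$E\le E_r^*+\frac{c\,\Lambda}{z\log(2z)}.$$

In this notation, the excess error in (5) is $C\Lambda/z$. Since $E_d^*\le E_r^*$, the theorem also explains why we compare with $E_r^*$ rather than $E_d^*$.

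## 5. CONCLUSIONS

Under Assumptions 1 and 2, exchanges at deliveries suffice to compute probability profiles with a global error bound on any network. The dimension required does not depend on the number of users. The factor $\log(2z)$ between Theorems 1 and 4 remains open. So does the question whether a polynomial rate holds in the latent model without a lower bound on the rating probabilities.

# APPENDIX

## A. PROOF OF THEOREM 1

The duration is $dT(m+1)K\le2dL^3\delta^{-15}$, and the profiles (4) are feasible by construction. We analyze a run, a probe, the stages and the encoding, in that order.

### A.1 Runs

In Sections A.1 and A.2 we condition on the history before the probe, so that $R=\tilde\pi-\Pi(S)$ is fixed. Matrices are indexed by $\mathcal N\cup(\mathcal M\times\mathcal O)$, a set of size $n'\le|\mathcal O|W$. Each user owns a block of indices.

Let $H_k$ be the symmetric matrix with entries $e^o_{ij}(k)/\sqrt{w_iw_j}$ at positions $(i,(j,o))$ and $((j,o),i)$, and zeros elsewhere. These matrices are i.i.d. Since $\|e_{ij}\|^2\le2a_{ij}$, the Cauchy–Schwarz inequality gives, for every vector $h$,
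$$\|H_kh\|^2\le2\sum_u\frac{\|h_u\|^2}{w_u}\sum_{u'\sim u}\frac{\deg u'}{w_{u'}}.$$
By (1), $\mathbb EH_k^2\preceq2I$. Hence $A=\mathbb EH_k$ has norm at most $\sqrt2$.

Let $Y$ be the diagonal matrix equal to $\mu_u$ on the block of $u$. Put
$$B=A-Y,\qquad Z=e^{\beta B}.$$
By (2), the final value of $(\sqrt{w_u}\,x_u)_u$ in a run is $Mg$. Here $g$ is standard Gaussian, and $M$ is an independent product of $K$ factors $I+\eta(H_k-Y)$.

**LEMMA 1.** *For fixed prices, $\mathbb E\|M-Z^{1/2}\|_F^2\le5\delta^4\operatorname{tr}Z$.*

*Proof.* Let $N=I+\eta B$. Since $\|B\|\le2/\delta$, we have $\eta\|B\|\le1/2$, so $N\succeq I/2$.

The map $\mathcal T(X)=\mathbb E[(H_k-A)X(H_k-A)]$ is completely positive and self-adjoint, and $\mathcal T(I)\preceq2I$. It therefore has norm at most 2 for the operator norm and for the trace norm. By interpolation, the same holds for every Schatten norm $\|\cdot\|_p$.

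Let $M_k$ be the product of the first $k$ factors, and $\Sigma_k=\mathbb E[M_kM_k^\top]$. Then
$$\Sigma_k=N\Sigma_{k-1}N+\eta^2\mathcal T(\Sigma_{k-1}).$$
Hölder's inequality and $\|I\|_K\le4\|N\|_{2K}^2$ give
$$\|\Sigma_k\|_{K/k}\le(1+8\eta^2)\,\|N\|_{2K}^2\,\|\Sigma_{k-1}\|_{K/(k-1)}.$$
Starting from $\|\Sigma_0\|_\infty=1$ and using $8\eta^2K=2\delta^4$, we obtain $\operatorname{tr}\Sigma_K\le e^{2\delta^4}\operatorname{tr}N^{2K}$. Since $\mathbb EM=N^K$ and $\operatorname{tr}N^{2K}\le\operatorname{tr}Z$,
$$\mathbb E\|M-N^K\|_F^2\le4\delta^4\operatorname{tr}Z.$$

For every eigenvalue $t$ of $B$,
$$0\le e^{\beta t/2}-(1+\eta t)^K\le K\eta^2t^2e^{\beta t/2}\le\delta^2e^{\beta t/2}.$$
Thus $\|N^K-Z^{1/2}\|_F^2\le\delta^4\operatorname{tr}Z$. Adding the variance and the squared bias proves the lemma. □

### A.2 Probes

Define $v_u$ so that $w_uv_u$ is the trace of the diagonal block of $Z$ owned by $u$. Bars denote averages over the $T$ rounds. Let $\pi^*$ be the predictions of arbitrary fixed profiles $(p^*,q^*)$ of dimension $r$.

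**LEMMA 2.** *We have*
$$\mathbb E\sum_uw_u|\bar v_u-1|\le C\delta W,\qquad \mathbb E\operatorname{tr}(A\bar Z)\ge\frac2{\sqrt r}\langle R,\pi^*\rangle_\lambda-C\delta W.$$

*Proof.* Call $u$ *blocked* if $\mu_u=1/\delta$ and $v_u>1$. Put
$$\Gamma=\sum_{u\text{ not blocked}}w_u|v_u-1|,\qquad \Theta=\sum_{u\text{ blocked}}w_uv_u.$$
The inequality $t\log t\ge t-1$ gives
$$\beta\operatorname{tr}(BZ)\ge\operatorname{tr}Z-n'. \tag{7}$$
As all prices are at least $-1$, it follows that
$$\Theta/\delta-\operatorname{tr}Z\le\operatorname{tr}(YZ)\le\sqrt2\operatorname{tr}Z+\delta W.$$
Since also $\operatorname{tr}Z\le W+\Gamma+\Theta$ and $\delta$ is small,
$$\Theta\le\delta(3\operatorname{tr}Z+W),\qquad \operatorname{tr}Z\le2(W+\Gamma). \tag{8}$$

Next we bound the error of $\hat v_u$, given the prices. By Lemma 1 and Cauchy–Schwarz, replacing $Mg$ by $Z^{1/2}g$ changes the squared norms of the blocks by an expected total of at most $C\delta^2\operatorname{tr}Z$. The squared norm of a centered Gaussian vector has variance at most twice its squared mean. As $m=\delta^{-4}$,
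$$\mathbb E\sum_uw_u|\hat v_u-v_u|\le C\delta^2\operatorname{tr}Z. \tag{9}$$

Let $h_u/\beta$ be the change in $\mu_u$ during the round. The endpoints $-1$ and $1/\delta$ lie on the grid of possible prices, so $h_u\in\{0,\pm\delta^2\}$. If $\mu_u=-1$, Jensen's inequality gives $w_uv_u\ge e^\beta\ge w_u$. Hence clipping prevents a move in the direction of $v_u-1$ only when $u$ is blocked. A move in the opposite direction is attempted only if $|v_u-1|\le|\hat v_u-v_u|$. Therefore
$$\sum_uw_uh_u(v_u-1)\ge\delta^2\Big(\Gamma-2\sum_uw_u|\hat v_u-v_u|\Big).$$

Consider the potential $\Phi=\operatorname{tr}Z+\beta\sum_uw_u\mu_u$. The Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$, together with $e^{-h}\le1-h+h^2$ for $|h|\le1$, bounds its next value:
$$\Phi'\le\Phi-\sum_uw_uh_u(v_u-1)+\delta^4\operatorname{tr}Z.$$
By (8) and (9), its conditional expected decrease is at least $\delta^2(\Gamma/2-C\delta^2W)$. Initially $\Phi\le3\beta W$, and always $\Phi\ge-\beta W$. Summing over the $T=\beta/\delta^4$ rounds gives
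$$\mathbb E\bar\Gamma\le C\delta^2W. \tag{10}$$
Since $\sum_uw_u|v_u-1|\le\Gamma+\Theta$, the first claim follows from (8) and (10).

For the second claim, take the Gram matrix of the vectors $\sqrt{w_i}\,p_i^*$ and $\sqrt{w_j/r}\,(q^{*o}_{jf})_{f\le r}$. Its block traces are at most $w_u$. Add a nonnegative diagonal matrix to make them equal to $w_u$, and call the result $Z^*$. Since $A$ has zero diagonal,
$$\operatorname{tr}(AZ^*)=\frac2{\sqrt r}\langle R,\pi^*\rangle_\lambda.$$
Klein's inequality, $\operatorname{tr}Z^*(\log Z^*-\log Z)\ge\operatorname{tr}(Z^*-Z)$, implies
$$\beta\operatorname{tr}(BZ^*)\le W\log W+\operatorname{tr}Z.$$
With (7), this gives $\operatorname{tr}B(Z-Z^*)\ge-\delta W$. Blocked users contribute positively to the next sum, so
$$\operatorname{tr}Y(Z-Z^*)=\sum_u\mu_uw_u(v_u-1)\ge-\Gamma/\delta.$$
Add these two inequalities, average over the rounds and apply (10). □

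**LEMMA 3.** *Let $V_{ij}=\rho s_i\xi_j$. Then*
$$\mathbb E\langle R,V\rangle_\lambda\ge\langle R,\pi^*\rangle_\lambda-C\sqrt{r\delta}\,W.$$
*Moreover, there are random variables $\chi_j$ with mean 1 and variance at most 2 such that $\sum_jw_j\mathbb E\big|\|\xi_j\|^2-\chi_j\big|\le C\delta W$.*

*Proof.* Define $\xi^\circ$ like $\xi$, with $Z^{1/2}g$ in place of $Mg$ in step 2 of every round. The seeds and timeslots of step 2 do not affect the prices. Conditionally on all prices, $(\sqrt{w_u}\,\xi_u^\circ)_u$ is therefore centered Gaussian with covariance $\bar Z$. The seeds are independent and centered, so Lemmas 1 and 2 give
$$\sum_uw_u\mathbb E\|\xi_u^\circ\|^2\le CW,\qquad \sum_uw_u\mathbb E\|\xi_u-\xi_u^\circ\|^2\le C\delta^4W. \tag{11}$$
The second claim follows from (11) and Lemma 2, with $\chi_j=\|\xi_j^\circ\|^2/\bar v_j$.

Let $J(x,x')=\sum_{i,j}\lambda_{ij}x_i\langle R_{ij},x'_j\rangle$. By (1),
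$$|J(x,x')|^2\le2\Big(\sum_iw_ix_i^2\Big)\Big(\sum_jw_j\|x_j'\|^2\Big). \tag{12}$$
Put $s_i^\circ=\operatorname{sign}\xi_i^\circ$. Gaussian regression gives, conditionally on the prices, $\mathbb E[s_i^\circ\xi_j^\circ]=\nu\,\mathbb E[\xi_i^\circ\xi_j^\circ]/\sqrt{\bar v_i}$. Dividing $\xi^\circ_i$ by $\sqrt{\bar v_i}$ changes it by $(1-\sqrt{\bar v_i})^2\le|1-\bar v_i|$ in conditional mean square. Lemma 2, (11) and (12) thus yield
$$\mathbb EJ(s^\circ,\xi^\circ)\ge\frac\nu2\,\mathbb E\operatorname{tr}(A\bar Z)-C\sqrt\delta\,W.$$

If $s_i\ne s_i^\circ$, then $|\xi_i^\circ|\le\delta$ or $|\xi_i-\xi_i^\circ|\ge\delta$. The first event has conditional probability at most $2\delta+2|1-\bar v_i|$. With (11) and Markov's inequality, this gives $\sum_iw_i\mathbb P(s_i\ne s_i^\circ)\le C\delta W$. By (11) and (12), replacing $(s^\circ,\xi^\circ)$ by $(s,\xi)$ therefore costs at most $C\sqrt\delta\,W$ in expectation. Multiply by $\rho$ and apply Lemma 2. □

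### A.3 Stages

For $x\in\mathbb R^{\mathcal O}$, define
$$\ell_{ij}(x)=\|\tilde\pi_{ij}-x\|^2-\|x-\Pi(x)\|^2,\qquad F(S)=\sum_{i,j}\lambda_{ij}\ell_{ij}(S_{ij}).$$
The gradient of $\ell_{ij}$ is $2(\Pi(x)-\tilde\pi_{ij})$, which is monotone and 2-Lipschitz. In particular, $\ell_{ij}$ is convex. The projection inequality gives $\ell_{ij}(x)\ge\|\tilde\pi_{ij}-\Pi(x)\|^2$, with equality on $\Delta$.

By (3), stage $l$ replaces $S$ by $S'=S+\theta_l(V-S)$. Smoothness and convexity give, respectively,
$$F(S')\le F(S)-2\theta_l\langle R,V-S\rangle_\lambda+\theta_l^2\|V-S\|_\lambda^2,$$
$$F(S)-E(\pi^*)\le2\langle R,\pi^*-S\rangle_\lambda.$$

Our choice of $\delta$ ensures $\sqrt\delta\,W\le\Lambda/d\le\theta_l\Lambda$. By Lemma 3, $\mathbb E\|V\|_\lambda^2\le Cr\Lambda$. The same bound holds for $S$, which is zero or a convex combination of earlier values of $V$. The expected value $G_l$ of $F(S)-E(\pi^*)$ after stage $l$ therefore satisfies
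$$G_l\le(1-\theta_l)G_{l-1}+C\theta_l^2r\Lambda.$$
Since $\theta_1=1$, induction gives $G_l\le4Cr\Lambda/(l+1)$. For the final scores,
$$\mathbb EF(S)\le E(\pi^*)+Cr\Lambda/d. \tag{13}$$

We also have $\|\phi_i\|=1$ and $\|\psi_j\|_F^2=\rho^2\sum_lc_l\|\xi_j^{(l)}\|^2$. The coefficients $c_l=2l/(d(d+1))$ sum to 1 and are at most $2/d$. The variables $\chi_j^{(l)}-1$ are martingale differences in $l$, so Lemma 3 gives
$$\sum_{i,j}\lambda_{ij}\,\mathbb E\big|\|\psi_j\|_F^2/\rho^2-1\big|\le C\Lambda/\sqrt d. \tag{14}$$

### A.4 Encoding

Condition on all $\phi_i$ and $\psi_j$, and fix a pair $(i,j)$. Let $\zeta=\psi_jg/b$, with $g$ standard Gaussian. Set
$$\sigma_j^2=\mathbb E\|\zeta\|^2=\frac{2\|\psi_j\|_F^2}{\log d},\qquad \pi_{ij}^\circ=\mathbb E\,\Pi(S_{ij}+\zeta).$$

The weights $\omega_f=\exp(b\langle\phi_i,g_f\rangle-b^2/2)$ have mean 1 and second moment $\sqrt d$. Reweighting by $\omega_f$ shifts the mean of $g_f$ to $b\phi_i$, so $\mathbb E[\omega_fq_{jf}]=\pi_{ij}^\circ$. By (4),
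$$\pi_{ij}-\pi_{ij}^\circ=\frac1d\sum_f\omega_f(q_{jf}-\pi_{ij}^\circ)+\Big(1-\frac1d\sum_f\omega_f\Big)(\pi_{ij}-\pi_{ij}^\circ).$$
As $\Delta$ has diameter at most $\sqrt2$, each of the two terms has mean square at most $2/\sqrt d$. Thus
$$\mathbb E\|\pi_{ij}-\pi_{ij}^\circ\|^2\le8/\sqrt d. \tag{15}$$

*Proof of (5).* Jensen's inequality and smoothness give
$$\|\tilde\pi_{ij}-\pi_{ij}^\circ\|^2\le\mathbb E\,\ell_{ij}(S_{ij}+\zeta)\le\ell_{ij}(S_{ij})+\sigma_j^2.$$
By (15), replacing $\pi^\circ_{ij}$ by $\pi_{ij}$ adds at most $Cd^{-1/4}$ in expectation. Sum with weights $\lambda_{ij}$, take $\pi^*$ optimal, and use (13) and (14).

*Proof of (6).* We may assume $\log d\ge r/\alpha^2$, since otherwise $E\le2\Lambda$ suffices. By (14), pairs with $\|\psi_j\|_F^2>4r$ have expected total rate at most $C\Lambda/\sqrt d$. For the other pairs, $\sigma_j^2\le8r/\log d\le8\alpha^2$. Write $\hat\pi=\Pi(S)$ and distinguish two cases.

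Suppose first that some entry of $\hat\pi_{ij}$ is below $\alpha/2$. Since $\Pi$ is nonexpansive,
$$\|\pi^\circ_{ij}-\hat\pi_{ij}\|^2\le\sigma_j^2\le32\|\hat\pi_{ij}-\pi^*_{ij}\|^2.$$

Otherwise, $\Pi$ agrees with the orthogonal projection onto the affine hull of $\Delta$ within distance $\alpha/2$ of $S_{ij}$. As $\zeta$ is centered,
$$\|\pi^\circ_{ij}-\hat\pi_{ij}\|^2\le4\sigma_j^2\,\mathbb P(\|\zeta\|>\alpha/2)\le Cd^{-\alpha^2/(128r)}.$$
The last step uses the Gaussian bound $\mathbb E\exp(\|\zeta\|^2/4\sigma_j^2)\le\sqrt2$.

Finally, $\|\tilde\pi-\hat\pi\|_\lambda^2\le F(S)$ and $\|\hat\pi-\pi^*\|_\lambda^2\le2F(S)+2E(\pi^*)$. Apply the triangle inequality along $\tilde\pi,\hat\pi,\pi^\circ,\pi$. Then (13), (15) and $r\le\log d$ give (6). □

## B. PROOF OF THEOREM 2

Let $x_k$ collect all profiles, and let $\mathcal D$ be their compact convex feasible set. By [14, Lemma 1], $x_{k+1}$ is the projection onto $\mathcal D$ of $x_k+\gamma_kU_k+O(\gamma_k^2)$. Here $U_k$ is the sum of the update directions of timeslot $k$, evaluated at $x_k$. It is bounded, and its conditional mean is $-\frac12\nabla E(x_k)$. Implied constants depend only on $n$, $d$ and $|\mathcal O|$.

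Let $\varrho>0$ be such a constant that bounds the Lipschitz constant of $\nabla E$ on $\mathcal D$. Define
$$\hat E(x)=\min_{x'\in\mathcal D}\big(E(x')+\varrho\|x'-x\|^2\big),\qquad h_k=E(x_k)-\hat E(x_k)\ge0.$$
If $x'$ attains the minimum for $x_k$, then
$$\langle\nabla E(x_k),x'-x_k\rangle\le E(x')-E(x_k)+\varrho\|x'-x_k\|^2=-h_k.$$
Use the same $x'$ to bound $\hat E(x_{k+1})$. Since projections are nonexpansive,
$$\mathbb E[\hat E(x_{k+1})\mid\text{past}]\le\hat E(x_k)-\varrho\gamma_kh_k+C'\gamma_k^2. \tag{16}$$

By supermartingale convergence, $\hat E(x_k)$ converges and $\sum\gamma_kh_k<\infty$ almost surely. Also $|h_{k+1}-h_k|=O(\gamma_k)$. Whenever $h_k\ge2\varepsilon$, it therefore stays above $\varepsilon$ over a stretch whose learning rates sum to $\Omega(\varepsilon)$. This can happen only finitely often, so $h_k\to0$.

Hence $E(x_k)$ has the same limit as $\hat E(x_k)$. Summing the expectations in (16) and using bounded convergence completes the proof. □

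## C. PROOF OF THEOREM 3

The consumers are the six two-element subsets of $\{1,2,3,4\}$. For each three-element subset $I$ there are two producers.

- Producer $(I,+)$ delivers at rate 1 to the three consumers contained in $I$, and is always liked.
- Producer $(I,-)$ delivers at rate 1 to the other three consumers, and is always disliked.

Using the sign as the category shows that $E_2^*=0$.

Identify $q_{jf}$ with its probability of a like. Consider profiles in which $p_{(I,\pm)}$ is uniform on $I$ and $q_{jf}=\mathbf 1_{f\in j}$ for $f\le4$. The remaining *idle* variables $q_{jf}$, $f>4$, may take any values in $[0.4,0.6]$. The predicted probability of a like is $2/3$ on liked deliveries and $1/3$ on disliked ones. Thus $E=E_0:=2\Lambda/9$.

Direct differentiation at these profiles gives three facts.

- For $i=(I,\pm)$, the derivative $\partial E/\partial p_{if}$ is constant over $f\in I$. It is larger by at least $4/15$ for $f\notin I$.
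- For $f\le4$, the derivative $\partial E/\partial q_{jf}$ is $-4/9$ where $q_{jf}=1$, and $4/9$ where $q_{jf}=0$.
- The Hessian in $(p_{if})_{f\in I}$ is positive definite. Indeed, the relevant $3\times3$ matrix $(q_{jf})$ is a permutation matrix, or the all-ones matrix minus a permutation matrix.

By Taylor expansion, $E-E_0$ is therefore locally at least a positive multiple of the squared displacement of the non-idle variables. This holds uniformly over the idle variables in $[0.4,0.6]$.

Start the ODE near such a point, with the idle variables near $1/2$. While they remain in $[0.4,0.6]$, monotonicity of $E$ keeps the other variables nearby, and $E\ge E_0$.

Idle variables move only when some producer has positive mass outside its set $I$. At such times, the first fact gives a feasible descent direction with slope bounded away from zero. Hence $-dE/dt$, the squared norm of the projected gradient, is bounded away from zero. These times have total length $O(E(0)-E_0)$, and velocities are bounded. If the starting point is close enough, the idle variables therefore never leave $[0.4,0.6]$. □

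## D. PROOF OF THEOREM 4

Notation in this appendix is independent of Appendix A. A *unique game* is a bipartite graph with a probability distribution on its edges, a label set $[N]$, and a permutation $\sigma_e$ for each edge. A labeling satisfies $e=(v,v')$ if $\sigma_e$ maps the label of $v$ to that of $v'$. We use the following conjecture and two theorems.

- **Unique Games Conjecture [17].** For every $\eta>0$ there is an $N$ for which it is NP-hard to distinguish two cases: some labeling satisfies weight at least $1-\eta$, or every labeling satisfies weight at most $\eta$.
- **Invariance principle [21, §3].** Fix a finite probability space, a degree $D$ and $\varepsilon>0$. There is a $\tau_1>0$ with the following property. Let $Q$ be a multilinear polynomial in an orthonormal product basis, of degree at most $D$, variance at most 1 and influences at most $\tau_1$. Replacing the nonconstant basis functions of each coordinate by independent standard Gaussians changes $\mathbb E\operatorname{dist}(Q,[0,1])^2$ by at most $\varepsilon^2$.
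- **Gaussian hypercontractivity [22, Ch. 11].** If $G,G'$ are $\varrho$-correlated standard Gaussian vectors, $s,s'>0$ and $ss'\ge\varrho^2$, then $\mathbb E[P(G)Q(G')]\le\|P\|_{1+s}\|Q\|_{1+s'}$.

The last inequality extends to any cross-covariance of norm at most $\varrho$. Indeed, $G'$ can then be generated from a $\varrho$-correlated copy of $G$ and independent noise, and conditional expectation contracts $L^p$ norms.

### D.1 The Reduction

We may assume that $r$ is even, since $E^*_r\le E^*_{r-1}$. Choose a rational $\omega$ with $\omega^2$ within a factor 2 of $c_1/(z\log2z)$, where $c_1$ is a small absolute constant. Put $t_0=0$ and $t_1=200\omega$. Since $\log(d/\omega)/(r-1)\le2z+\log(1/\omega)$, a small enough $c_1$ ensures $t_1\le1$ and
$$\frac{16t_1^2}{r-1}\,\log\frac d\omega\,\log\frac1\omega\le1. \tag{17}$$

Let $\mathcal X=[r]$, and let $\mathcal Y$ consist of the subsets of $[r]$ of size $r/2$. For $h\in\{0,1\}$, define a distribution $\mathcal P_h$ on $\mathcal X\times\mathcal Y$ as follows. Draw $y$ uniformly. With probability $t_h$ draw $x$ uniformly from $y$, and otherwise draw it uniformly from the complement.

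Both marginals are uniform. For a centered function $\varphi$ on $\mathcal X$, the conditional mean $\mathbb E[\varphi(x)\mid y]$ is $2t_h-1$ times the average of $\varphi$ over $y$. That average has variance $\operatorname{Var}\varphi/(r-1)$. In orthonormal bases of centered functions, the cross-covariance of $\mathcal P_h$ is therefore
$$(2t_h-1)\,\Xi,\qquad \|\Xi\|=(r-1)^{-1/2}\le1/2. \tag{18}$$

Given a unique game, create a producer $(v,x)$ for each left vertex $v$ and each $x\in\mathcal X^N$. Create a consumer $(v',y)$ for each right vertex $v'$ and each $y\in\mathcal Y^N$. A delivery is generated in three steps.

1. Draw an edge $e=(v,v')$, and an independent bit $h$ with $\mathbb P(h=1)=\omega$.
2. Draw the pairs $(x_l,y_{\sigma_e(l)})$, $l\in[N]$, independently from $\mathcal P_h$.
3. Producer $(v,x)$ delivers to $(v',y)$ and receives the rating $h$.

This defines $\lambda$ and $\tilde\pi$ in polynomial time, with $\Lambda=1$.

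Let $\hat h$ be the predicted probability of rating 1, and set $\mathcal L=\mathbb E(h-\hat h)^2$. Then $E-2\mathcal L$ does not depend on the profiles. Suppose that a labeling satisfies weight $1-\eta$. Let $(v,x)$ use the category $x_{\text{label}(v)}$, and let $(v',y)$ predict rating 1 exactly on the categories in $y_{\text{label}(v')}$. These profiles have dimension $r$ and satisfy
$$\mathcal L\le\omega(1-t_1)+\eta=\omega-200\omega^2+\eta. \tag{19}$$

### D.2 Soundness

Below, $P$ takes values in the probability simplex of $\mathbb R^d$, and $Q$ takes values in $[0,1]^d$. We write $m_h$ for the mean of $\langle P,Q\rangle$ when the arguments have the joint law indexed by $h$.

**LEMMA 4.** *Suppose that the arguments of $P$ and $Q$ are jointly Gaussian standard vectors, with block diagonal cross-covariance whose blocks are (18). Then $m_1\le e^2(m_0+3\omega)$.*

*Proof.* Write the pair of arguments as $1/\sqrt2$ times the sum of two independent pairs of standard Gaussian vectors. The first pair has cross-covariance blocks $-2\Xi$, and the second has blocks $4t_h\Xi$. Condition on the first pair, and let $a_f$ and $b_f$ be the conditional means of $P_f$ and $Q_f$. These means do not depend on $h$.

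For $h=0$, the conditional mean of $\langle P,Q\rangle$ is $\sum_fa_fb_f$. For $h=1$, apply hypercontractivity with $s=1/\log(d/\omega)$ and $s'=1/\log(1/\omega)$, as (17) permits. Since $a^{1/(1+s)}\le e(a+e^{-1/s})$ on $[0,1]$, the conditional mean is at most
$$e^2\sum_f(a_f+\omega/d)(b_f+\omega)\le e^2\Big(\sum_fa_fb_f+3\omega\Big).$$
Average over the first pair. □

A function on a product space has an orthogonal decomposition $P=\sum_{I\subseteq[N]}P^I$. Define $\operatorname{Inf}_l(P)=\sum_{I\ni l,\,|I|\le D}\mathbb E\|P^I\|^2$. For our functions, each influence is at most $d$, and their sum is at most $Dd$.

**LEMMA 5.** *There are $D$ and $\tau>0$, independent of $N$, with the following property. Let $P$ and $Q$ be defined on $\mathcal X^N$ and $\mathcal Y^N$, with arguments distributed as $\mathcal P_h^{\otimes N}$. If $\min(\operatorname{Inf}_lP,\operatorname{Inf}_lQ)<\tau$ for all $l$, then $m_1\le e^2(m_0+3\omega)+\omega$.*

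*Proof.* We have $m_h=\sum_I\mathbb E\langle P^I,Q^I\rangle$. By (18), the term for $I$ has absolute value at most $2^{-|I|}\|P^I\|_2\|Q^I\|_2$. Fix a small $\varepsilon>0$. Each of the following steps changes $m_0$ and $m_1$ by $O_d(\varepsilon)$.

First, apply the noise operator that resamples each coordinate with probability $\varepsilon$. It preserves the ranges and multiplies the part indexed by $I$ by $(1-\varepsilon)^{|I|}$. Choose $D$ with $(1-\varepsilon)^D\le\varepsilon$. In each component, the part of degree above $D$ now has norm at most $\varepsilon$.

Second, take $\tau_1$ from the invariance principle for both $\mathcal X$ and $\mathcal Y$. Average each function over its coordinates of influence above $\tau_1$. This preserves the ranges and involves at most $2Dd/\tau_1$ coordinates. By Cauchy–Schwarz, the deleted terms of degree at most $D$ total at most $(2Dd/\tau_1)\sqrt{\tau d}$. Choose $\tau$ so that this is at most $\varepsilon$. The terms of higher degree total at most $d\varepsilon^2$.

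Third, truncate to degree $D$ and substitute Gaussians with cross-covariance (18). The substitution preserves $m_h$ exactly, and it preserves the identity $\sum_fP_f=1$. By invariance, each component has mean squared distance at most $2\varepsilon^2$ from $[0,1]$. A vector with sum 1 is within twice its total negative mass of the simplex. Projecting $P$ and $Q$ onto their required ranges therefore moves them by $O_d(\varepsilon)$ in $L^2$.

Now apply Lemma 4, with $\varepsilon$ small in terms of $d$ and $\omega$. □

Suppose that every labeling satisfies weight at most $\eta$, where $\eta<\min\{\omega^2,\ \omega(\tau/Dd)^2\}$. Any profiles of dimension $d$ define a function $P$ at each left vertex and a function $Q$ at each right vertex.

Label each vertex by a uniformly random coordinate of influence at least $\tau$, if it has one. There are at most $Dd/\tau$ such coordinates. Consider an edge on which the hypothesis of Lemma 5 fails, after aligning coordinates by $\sigma_e$. It is satisfied with probability at least $(\tau/Dd)^2$. Such edges therefore have total weight at most $\omega$.

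Averaging over all edges, the means $\bar m_h=\mathbb E[\hat h\mid h]$ satisfy $\bar m_1\le e^2(\bar m_0+3\omega)+2\omega$. Consequently,
$$\mathcal L\ge\omega-2\omega\bar m_1+\tfrac12\bar m_0^2\ge\omega-(2e^4+6e^2+4)\omega^2\ge\omega-160\omega^2.$$

If instead some labeling satisfies weight $1-\eta$, then (19) shows that any profiles with $E\le E_r^*+\omega^2$ have $\mathcal L\le\omega-198\omega^2$. Finding such profiles and evaluating $\mathcal L$ thus distinguishes the two cases. Since $\omega^2\ge c/(z\log2z)$, the theorem follows. □
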